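\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Differential privacy at the Heisenberg limit for all linear queries in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An entangled sensor network can release one average with differential privacy and still reach the Heisenberg limit. We ask whether privacy remains this cheap when the network answers many queries at once, and we prove that it does. Fix any family of linear functions of the local fields and any norm in which to measure the error. In a large network with sensing time $t$ and field range $\Delta$, the best $\eps$-differentially private protocol has error at most $C(1+t\Delta/\eps)$ times that of the best unrestricted protocol. The privacy is pure, and $C$ depends neither on the queries, nor on their number, nor on the norm. We give a version for noncommuting Hamiltonians, and a version that needs no curator and no trusted source of entanglement. The proof rests on a dimension-free uncertainty principle for arbitrary pairs of norms, which turns any accurate sensing protocol into a private noise distribution. Consequently, classical lower bounds for private linear queries become Heisenberg limits. As an example, we determine the optimal maximum error for sensing a cumulative field profile.
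\end{abstract}

\maketitle

\section{Introduction}

Entanglement allows a network of $n$ quantum sensors to estimate the average of local fields $\theta_1,\ldots,\theta_n$ with error $O(1/(nt))$ in time $t$~\cite{eldredge}. This is the Heisenberg limit. Most applications need more than one number. An imaging array, for instance, reports many overlapping regional averages, and its user may care about the largest error among them. Optimal protocols for several functions have been studied for quadratic cost~\cite{bringewatt,gorecki22,multi}. They depend on how the functions overlap, and they can be far better than treating the functions one at a time.

When the fields are sensitive, overlapping queries are also a threat, since the difference of two answers can expose a single node. Spencer, Shi, Khabiboulline, Alagic, and Gorshkov~\cite{spencer} countered such attacks with differential privacy~\cite{dmns}. For fields in an interval of length $\Delta$, they showed that a trusted curator can release the average with privacy level $\eps$ and error $O(1/(nt)+\Delta/(n\eps))$. Privacy then costs a factor $O(1+t\Delta/\eps)$, and the Heisenberg scaling survives. They obtained a similar result without a curator, assuming an honest fraction of nodes and verified entanglement. They handle $k$ queries by composition, which multiplies the noise by $k$, and they take $k$ to be constant.

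This leaves open whether privacy is cheap in general or only for a few averages. The question is hard to approach by computing both optima. The best private noise for many queries depends on high-dimensional convex geometry, and the standard general constructions are known to be optimal only up to polylogarithmic factors, even for Euclidean error~\cite{ht,bdkt,ntz}. For other norms, no formula for the best sensing error is available. The Cram\'er--Rao bound does not settle the matter either. It constrains only the covariance of an estimator, and Gaussian noise matched to that covariance never gives pure privacy.

In this work, we show that the factor $O(1+t\Delta/\eps)$ holds for every family of linear queries and every norm. We compute neither optimum. We start instead from an arbitrary sensing protocol and extract private noise from its final quantum state.

Our result differs from earlier links between privacy and quantum measurement. References~\cite{hassani,farokhi} define the privacy of a sensor network through its Fisher information, which does not bound what the released answers reveal. Aaronson and Rothblum~\cite{ar} relate the privacy of a measurement to its gentleness, whereas the protocols we start from need only be accurate. Our proof uses the moment measures of Cordero-Erausquin and Klartag~\cite{cek}, the classical logarithmic integral~\cite{koosis}, and Herbst's argument~\cite{ledoux}. To our knowledge, their combination and the resulting uncertainty principle are new.

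We state our results in the remainder of this section. Section~\ref{sec:prelim} gives the model and the tools we cite, and Sec.~\ref{sec:up} proves the uncertainty principle. Sections~\ref{sec:central} and~\ref{sec:decentral} treat centralized and decentralized networks, and Sec.~\ref{sec:discussion} concludes. Appendix~\ref{app:profile} derives a new Heisenberg limit, and Appendix~\ref{app:converse} shows that our reduction has no converse.

\subsection{Main result}

Sensor $i$ is a qubit with Hamiltonian $\theta_i\sigma_i^z/2$, where $\theta_i\in[\theta_{\min},\theta_{\max}]$ and $\Delta=\theta_{\max}-\theta_{\min}$. It has a public weight vector $w_i\in\R^k$, and the network must estimate the $k$ linear functions
\begin{equation}
q(\theta)=\sum_i\theta_iw_i=W\theta .
\end{equation}
We assume that the $w_i$ span $\R^k$. Otherwise one can restrict to their span, which changes errors by at most a factor of two. Fix any norm $\|\cdot\|$ on $\R^k$.

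\begin{definition}[Optimal errors]
The error of a protocol with output $Q$ is $\sup_\theta(\E\|Q-q(\theta)\|^2)^{1/2}$. We write $\err(t)$ for its infimum over all protocols of duration $t$, and $\err(t,\eps)$ for its infimum over those that are $\eps$-differentially private.
\end{definition}

Thus $\err(t)$ is the Heisenberg limit of the task, with arbitrary entanglement, ancillas, and adaptive control allowed. For the Euclidean norm, $\err(t)^2$ is the optimal mean-squared error.

\begin{theorem}[Price of privacy]\label{thm:main}
Suppose that the weight vectors take $m$ distinct values, each on at least $N$ sensors, and let $\kappa=1+\ln(2m)/(Nt\Delta)$. For a universal constant $C$ and all $t,\eps>0$,
\begin{equation}
\err(t)\le\err(t,\eps)\le C\kappa\left(1+\frac{t\Delta}{\eps}\right)\err(t).
\end{equation}
\end{theorem}

We have $\kappa\le2$ as soon as $N\ge\ln(2m)/(t\Delta)$. This covers the setting of Heisenberg scaling, where the queries are fixed and the number of sensors in each class grows. If all weight vectors are distinct, $\kappa$ is still only logarithmic in $n$. The quantity $t\Delta$ is the largest phase by which one sensor can change the state, and privacy costs only a constant factor once $\eps$ reaches this value. The dependence on $t\Delta/\eps$ cannot be improved. For the average, $\err(t)=O(1/(nt))$, while any private estimator has error $\Omega(\Delta/(n\eps))$ for $1/n\le\eps\le1$.

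Table~\ref{tab:summary} lists the decentralized versions. All of them rest on the following statement, in which $\widehat G$ is the Fourier transform of $G$ and $\nu$ is the outer unit normal.

\begin{theorem}[Uncertainty principle for arbitrary norms]\label{thm:up}
Let $\|\cdot\|$ and $|\cdot|_*$ be any two norms on $\R^k$. Let $G\in L^2(\R^k)$ be a unit vector that vanishes outside $\{\|x\|\le r\}$, and suppose that $\int|p|_*|\widehat G(p)|^2\,dp\le\lambda$. Then there is a symmetric convex body $A\subseteq\{\|x\|\le\pi r\}$ with
\begin{equation}
\int_{\partial A}|\nu|_*\le\lambda\vol(A).
\end{equation}
\end{theorem}

In words, a confined wavefunction with small momentum forces the existence of a set of similar size with small boundary. This is a Cheeger-type inequality for the nonlocal operator $|{-i\nabla}|_*$. A set with small boundary gains little volume when it is thickened, and this is the property that private noise requires.

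\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lllll}
Result & Task & Assumption & Privacy & Price of privacy\\ \hline
Ref.~\cite{spencer} & one average & trusted curator & $\eps$ & $O(1+t\Delta/\eps)$\\
Ref.~\cite{spencer} & one average & honest fraction, verified state & $(\eps,\delta)$ & $O(1+\sqrt{\ln(1/\delta)}\,t\Delta/\eps)$\\
Theorem~\ref{thm:main} & any queries, any norm & trusted curator & $\eps$ & $O(1+t\Delta/\eps)$\\
Theorem~\ref{thm:network} & any queries, any norm & one of $M$ named nodes honest & $\eps$ & $O(1+Mt\Delta/\eps)$\\
Theorem~\ref{thm:network} & any queries, any norm & honest fraction & $(\eps,\delta)$ & $O(1+\ln(1/\delta)\,t\Delta/\eps)$
\end{tabular}
\end{ruledtabular}
\caption{Ratio of the private error to the Heisenberg limit, for $\kappa=O(1)$ and a constant honest fraction. The last two rows assume pairwise secret keys and allow the adversary to supply the entangled state.}
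\label{tab:summary}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\subsection{Entangled sensor network}

We work with the more general Hamiltonian
\begin{equation}\label{eq:ham}
H(\tau)=H_c(\tau)+\sum_{i=1}^d\theta_iH_i,\qquad \|H_i\|_{\rm op}\le\tfrac12,
\end{equation}
on a separable Hilbert space. The $H_i$ need not commute, and the control $H_c$ is bounded and independent of $\theta$. The qubit network has $d=n$ and $H_i=\sigma_i^z/2$.

A \emph{protocol of duration $t$} prepares any state of the sensors and ancillas and evolves it under Eq.~\eqref{eq:ham} for total time $t$, counting all shots. It may interrupt the evolution with finitely many $\theta$-independent operations, including measurements and feedback. It ends with a measurement whose outcome is $Q\in\R^k$. After purifying states and deferring measurements, we may assume that this measurement acts on a pure state $|\Psi_\theta\rangle$. The protocol is \emph{$\alpha$-accurate} on a set if $\Pr[\|Q-W\theta\|\le\alpha]\ge9/10$ for all $\theta$ in that set.

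We write $B$ for the unit ball of the error norm, and we set
\begin{equation}
K=\operatorname{conv}\{\pm w_i\},\qquad |p|_W=\max_i|w_i\cdot p|,\qquad L=\{p:|p|_W\le1\}.
\end{equation}
Note that $|\cdot|_W$ is the support function of $K$.

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
A family of classical or quantum outputs $\varrho_\theta$ is $(\eps,\delta)$-differentially private if $\operatorname{Tr}[\Pi\varrho_\theta]\le e^\eps\operatorname{Tr}[\Pi\varrho_{\theta'}]+\delta$ for every $0\le\Pi\le I$ and all $\theta,\theta'$ that differ in one coordinate by at most $\Delta$. If $\delta=0$, it is $\eps$-differentially private.
\end{definition}

Privacy is preserved by any $\theta$-independent processing, and the parameters of independent releases add. We write $\mathrm{Lap}(s)$ for the distribution with density $e^{-|x|/s}/(2s)$.

\subsection{Fourier analysis and moment measures}

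We use the unitary Fourier transform, $F(x)=(2\pi)^{-k/2}\int\widehat F(p)e^{ip\cdot x}dp$. The \emph{spectrum} of a function is the support of its Fourier transform. The spectrum of a product lies in the sum of the spectra. We need three classical facts.
\begin{enumerate}
\item (Paley--Wiener.) An entire function on $\mathbb C^d$ bounded by a constant times $e^{b\|\mathrm{Im}\,\theta\|_1}$ has spectrum in $[-b,b]^d$.
\item (Poisson inequality~\cite{koosis}.) If $f$ is entire on $\mathbb C$ and bounded by a constant times $e^{\tau|\mathrm{Im}\,\zeta|}$, then for $r>0$,
\begin{equation}\label{eq:poisson}
\ln|f(ir)|\le\tau r+\frac1\pi\int_{\R}\frac{r\ln|f(s)|}{s^2+r^2}\,ds .
\end{equation}
\item (Donsker--Varadhan.) For probability densities $\rho',\rho$ and a function $g$ whose negative part is $\rho'$-integrable,
\begin{equation}\label{eq:dv}
\int g\rho'\le\int\rho'\ln\frac{\rho'}{\rho}+\ln\int e^g\rho .
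\end{equation}
\end{enumerate}

We also use the following result. A convex function $V:\R^k\to\R\cup\{+\infty\}$ is \emph{essentially continuous} if it is lower semicontinuous and its discontinuities have zero $(k-1)$-dimensional measure. Its Legendre transform is $V^*(p)=\sup_x[p\cdot x-V(x)]$.

\begin{theorem}[Moment measures; Ref.~\cite{cek}, Theorems 2 and 8 and Proposition 7]\label{thm:cek}
Let $\rho$ be a probability density on $\R^k$ with finite first moment and mean zero. There is an essentially continuous convex function $V$, unique up to translation, such that $e^{-V}$ is a probability density and $\nabla V(X)$ has density $\rho$ when $X$ has density $e^{-V}$. The function $V^*$ is $\rho$-integrable, and every convex $V_1\not\equiv+\infty$ satisfies
\begin{equation}\label{eq:cek}
\ln\int e^{-V_1}\le\int(V_1^*-V^*)\,\rho .
\end{equation}
\end{theorem}

\section{The uncertainty principle}\label{sec:up}

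We prove Theorem~\ref{thm:up} in three steps. We first show that a density with bounded spectrum changes slowly under translation, as measured by relative entropy. We deduce that the associated density $e^{-V}$ has bounded support. We then take $A$ to be a level set of $e^{-V}$.

In the next two lemmas, $\rho$ is an even probability density with finite first moment and with spectrum in a symmetric convex body $\Omega$. Such a density extends to an entire function, so it is positive almost everywhere. It equals its convolution with a suitable Schwartz function, so its derivatives are integrable. For $y\in\R^k$, put
\begin{equation}
\tau=\max_{x\in\Omega}x\cdot y,\qquad D(s)=\int\rho(p)\ln\frac{\rho(p)}{\rho(p+sy)}\,dp\in[0,\infty].
\end{equation}

\begin{lemma}[Entropy integral]\label{lem:entropy}
We have $\int_0^\infty D(s)s^{-2}ds\le\pi\tau/2$.
\end{lemma}

\begin{proof}
Fix $p$ with $\rho(p)>0$. By Fourier inversion, $f(\zeta)=\rho(p+\zeta y)$ is entire and bounded by a constant times $e^{\tau|\mathrm{Im}\,\zeta|}$. Define
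\begin{align}
\ell(p,s)&=2\ln\rho(p)-\ln\rho(p+sy)-\ln\rho(p-sy),\\
\chi(p,s)&=\rho(p+sy)+\rho(p-sy)-2\rho(p).
\end{align}
Subtracting $\ln f(0)$ from Eq.~\eqref{eq:poisson} and dividing by $r$ gives
\begin{equation}
\frac1\pi\int_0^\infty\frac{\ell(p,s)}{s^2+r^2}\,ds\le\tau-\frac{\ln|f(ir)|-\ln f(0)}{r}.
\end{equation}
Near zero, $\ln f$ is analytic and real on the real axis. Hence the last fraction is $O(r)$, and $\ell(p,s)=O(s^2)$. Moreover, $\ell(p,\cdot)$ is bounded below, because $\rho$ is bounded. Letting $r\to0$, Fatou's lemma gives
\begin{equation}\label{eq:pointwise}
\int_0^\infty\frac{\ell(p,s)}{s^2}\,ds\le\pi\tau .
\end{equation}

We now integrate over $p$. The inequality $\ln z\le z-1$ shows that $\rho\ell+\chi\ge0$. Also, $\int\chi\,dp=0$ and $\int|\chi|\,dp\le\min\{4,s^2\|\partial_y^2\rho\|_{L^1}\}$. Thus $\chi/s^2$ is absolutely integrable in $(p,s)$, with integral zero. By Tonelli's theorem and Eq.~\eqref{eq:pointwise},
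\begin{equation}
\int_0^\infty\frac{D(s)+D(-s)}{s^2}\,ds=\int dp\int_0^\infty\frac{\rho(p)\ell(p,s)+\chi(p,s)}{s^2}\,ds\le\pi\tau .
\end{equation}
Since $\rho$ is even, $D(-s)=D(s)$.
\end{proof}

Let $V$ be the function given by Theorem~\ref{thm:cek}. By uniqueness, $V(-x)$ is a translate of $V(x)$, so we may translate $V$ to make it even.

\begin{lemma}[Bounded spectrum gives bounded support]\label{lem:support}
If $X$ has density $e^{-V}$, then $X\in(\pi/2)\Omega$ almost surely.
\end{lemma}

\begin{proof}
Let $u=V^*$ and $P=\nabla V(X)$. The convex function $u$ is $\rho$-integrable and $\rho>0$ almost everywhere, so $u$ is finite on $\R^k$. The point $X$ is a subgradient of $u$ at $P$, and $P$ has a density. Hence $X=\nabla u(P)$ almost surely.

Fix $y$ and write $\partial_yu$ for the right derivative along $y$. For $s\ge0$, define
\begin{equation}
\Lambda(s)=\ln\E e^{s\,y\cdot X},\qquad \omega(s)=\E\,\partial_yu(P+sy),\qquad \phi(s)=\E[u(P+sy)-u(P)].
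\end{equation}
The function $\omega$ is nondecreasing, $\omega(0)=\E[y\cdot X]=0$, and $\phi(s)=\int_0^s\omega$. The Legendre transform of $V_1(x)=V(x)-s\,y\cdot x$ is $u(p+sy)$, so Eq.~\eqref{eq:cek} gives
\begin{equation}\label{eq:first}
\Lambda(s)\le\phi(s).
\end{equation}
Next, apply Eq.~\eqref{eq:dv} with $\rho'$ the density of $P+sy$ and with $g=s_0\partial_yu$. For every $s_0>0$, this gives
\begin{equation}\label{eq:second}
s_0\,\omega(s)\le D(s)+\Lambda(s_0).
\end{equation}

Log-concave densities have exponential tails, so $\Lambda(s_0)<\infty$ for small $s_0$. By Lemma~\ref{lem:entropy}, $D(s)<\infty$ for almost every $s$. Equation~\eqref{eq:second} and monotonicity therefore show that $\omega$ is finite everywhere. It follows that $\phi$ is locally Lipschitz. By dominated convergence, $\omega(s)\to0$ and hence $\phi(s)/s\to0$ as $s\to0$.

Taking $s_0=s$ in Eq.~\eqref{eq:second} and using Eq.~\eqref{eq:first}, we find that for almost every $s$,
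\begin{equation}
\frac{d}{ds}\frac{\phi(s)}{s}=\frac{s\,\omega(s)-\phi(s)}{s^2}\le\frac{D(s)}{s^2}.
\end{equation}
We integrate, as in Herbst's argument, and apply Lemma~\ref{lem:entropy}. This gives $\Lambda(s)\le\phi(s)\le\pi\tau s/2$ for all $s>0$. Letting $s\to\infty$ shows that $y\cdot X\le\pi\tau/2$ almost surely. Applying this to a countable dense set of $y$ proves the lemma.
\end{proof}

Only one direction was used at a time, which is why the dimension never enters. Since the conclusion holds almost surely, combining the directions costs nothing.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $\rho(p)=(|\widehat G(p)|^2+|\widehat G(-p)|^2)/2$. This density is even, has finite first moment, and has spectrum in $\Omega=\{\|x\|\le2r\}$. By Lemma~\ref{lem:support}, $f=e^{-V}$ is supported in $\{\|x\|\le\pi r\}$. By the defining property of $V$,
\begin{equation}
\int|\nabla f|_*=\E|\nabla V(X)|_*=\int|p|_*\,\rho(p)\,dp\le\lambda .
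\end{equation}
By essential continuity, $f$ is continuous on almost every line parallel to a coordinate axis~\cite[Lemma 3]{cek}. Being log-concave, it is absolutely continuous on these lines, so $f\in W^{1,1}(\R^k)$. With $A_z=\{f>z\}$, the coarea formula gives
\begin{equation}
\int_0^\infty dz\int_{\partial A_z}|\nu|_*=\int|\nabla f|_*\le\lambda=\lambda\int_0^\infty\vol(A_z)\,dz .
\end{equation}
Some $A_z$ of positive volume therefore satisfies the required inequality. It is symmetric and convex, and we take $A$ to be its closure.
\end{proof}

\section{Centralized network}\label{sec:central}

We now turn an arbitrary accurate protocol into private noise. This section applies to every Hamiltonian of the form~\eqref{eq:ham}.

\subsection{From a protocol to a wavefunction}

\begin{definition}[Probe]
A \emph{$(\beta,b)$-probe} is a unit vector $F\in L^2(\R^k)$ such that $\int_{\beta B}|F|^2\ge7/8$ and both $F$ and $|F|^2$ have spectrum in $2bL$.
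\end{definition}

The next lemma uses a prior of bounded spectrum, an idea taken from the single-parameter analysis of Ref.~\cite{gorecki20}.

\begin{lemma}[Every protocol contains a probe]\label{lem:probe}
If a protocol of duration $t$ is $\alpha$-accurate on $[-R,R]^d$ for some $\alpha>0$, then there is a $(\beta,b)$-probe with
\begin{equation}
\beta=1.01\alpha,\qquad b=\max\{t,\,4\lceil\ln(80d)\rceil/R\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $l=\lceil\ln(80d)\rceil$. Let $g\in L^2(\R^d)$ be the unit vector proportional to $\prod_i(\sin z_i/z_i)^l$, where $z_i=b\theta_i/(2l)$, and draw $\theta$ from the density $g^2$. If $|\theta_i|>R$, then $|z_i|>2$, and
\begin{equation}
\Pr[|z_i|>2]\le\frac{4\cdot4^{-l}}{2(\sin1)^{2l}}\le2e^{-l}\le\frac1{40d}.
\end{equation}
Round $Q$ to a countable grid, moving it by at most $0.01\alpha$. The rounded outcome lies within $\beta$ of $W\theta$ with probability at least $\frac9{10}\cdot\frac{39}{40}>\frac78$.

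Let $\Pi_y$ be the measurement operator of the grid point $y$, and let $\{|j\rangle\}$ be an orthonormal basis. The functions $g(\theta)\langle j|\Pi_y^{1/2}|\Psi_\theta\rangle$ have squared norms that sum to one. By averaging, one of them, $\Phi$, is nonzero and has at least $7/8$ of its squared norm on $\{\theta:\|W\theta-y\|\le\beta\}$.

The state $|\Psi_\theta\rangle$ is an entire function of $\theta$. For complex $\theta$, the Schr\"odinger equation gives $\frac{d}{d\tau}\|\Psi\|^2\le\|\mathrm{Im}\,\theta\|_1\|\Psi\|^2$, so $\|\Psi_\theta\|\le e^{t\|\mathrm{Im}\,\theta\|_1/2}$. Similarly, $|g|$ is bounded by a constant times $e^{b\|\mathrm{Im}\,\theta\|_1/2}$. By the Paley--Wiener theorem, $\Phi$ has spectrum in $[-b,b]^d$.

It remains to remove the directions that $W$ ignores. Let the columns of $U$ be an orthonormal basis of $\ker W$, and use the coordinates $x=W\theta$ and $\zeta=U^{\mathsf T}\theta$. Take the Fourier transform of $\Phi$ in $\zeta$, with dual variable $\sigma$. For almost every $\sigma$, the resulting function of $x$ has spectrum in
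\begin{equation}
S_\sigma=\{p:W^{\mathsf T}p+U\sigma\in[-b,b]^d\},\qquad\text{where}\quad S_\sigma-S_\sigma\subseteq2bL .
\end{equation}
By Plancherel's theorem and averaging, one such function is nonzero and has at least $7/8$ of its squared norm on $y+\beta B$. Translate it by $-y$, multiply it by $e^{-ip_0\cdot x}$ for some $p_0\in S_\sigma$, and normalize. Both the result and its squared modulus have spectrum in $S_\sigma-S_\sigma$.
\end{proof}

Theorem~\ref{thm:up} needs a wavefunction that vanishes outside a ball. An ordinary cutoff gives no dimension-free control of the momentum, so we build the cutoff from the probe itself. Part (b) below uses the familiar amplification by majority polynomials~\cite{bnrw}.

\begin{lemma}[Cutoffs]\label{lem:cutoff}
Given a $(\beta,b)$-probe, there are unit vectors $G,F_1\in L^2(\R^k)$ such that
\begin{enumerate}
\item[(a)] $G$ vanishes outside $3\beta B$, and $\int|p|_W|\widehat G|^2\le14b$;
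\item[(b)] $F_1$ has spectrum in $34bL$, and $\int\|x\|^2|F_1|^2\le64\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the probe, and put $a(x)=\int_{x+2\beta B}|F|^2$. This is a convolution with $|F|^2$, so its spectrum lies in $2bL$. It takes values in $[0,1]$, is at least $7/8$ on $\beta B$, and is at most $1/8$ outside $3\beta B$.

(a) Let $v=2a-1$ and $G_0=F\max\{v,0\}$. Then $G_0$ vanishes outside $3\beta B$, and $\|G_0\|_{L^2}^2\ge(3/4)^2(7/8)=63/128$. In terms of Chebyshev polynomials,
\begin{equation}
\max\{v,0\}=\frac1\pi+\frac{T_1(v)}2+\frac2\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(v),
\end{equation}
uniformly on $[-1,1]$. The function $FT_j(v)$ has $L^2$ norm at most one and spectrum in $2b(j+1)L$. The triangle inequality in $L^2(|p|_W\,dp)$ thus gives
\begin{equation}
\left(\int|p|_W|\widehat{G_0}|^2\right)^{1/2}\le\sqrt{2b}\left(\frac1\pi+\frac{\sqrt2}{2}+\frac2\pi\sum_{j\ge1}\frac{\sqrt{2j+1}}{4j^2-1}\right)\le1.81\sqrt{2b}.
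\end{equation}
Here the first five terms of the series sum to less than $0.884$, and the rest sum to less than $1/3$. Normalizing $G_0$ proves (a).

(b) Let $M_j(z)=\Pr[\mathrm{Bin}(8j,z)>4j]$, a polynomial of degree at most $8j$. By Hoeffding's inequality, $M_j\ge1-e^{-2j}$ on $[7/8,1]$ and $M_j\le e^{-2j}$ on $[0,1/8]$. Put $\psi(x)=\prod_{j\ge1}M_j(a(2^{-j}x))$. The partial products times $F$ converge in $L^2$, so $F\psi$ has spectrum in $2b(1+\sum_j8j2^{-j})L=34bL$.

On $\beta B$ we have $\psi\ge1-\sum_je^{-2j}>0.84$, so $\|F\psi\|_{L^2}^2>0.6$. If $j\ge1$ and $3\beta2^j<\|x\|\le3\beta2^{j+1}$, then $\psi(x)\le e^{-2j}$. Hence $\|x\|\psi(x)\le6\beta$ everywhere. Normalizing $F\psi$ proves (b).
\end{proof}

\subsection{From a wavefunction to private noise}

Our noise is an exponential mechanism~\cite{mt}. It resembles the $K$-norm mechanism~\cite{ht}, but it measures the distance to the body $A$ of Theorem~\ref{thm:up} instead of the distance to a point.

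\begin{theorem}[Private noise from a probe]\label{thm:noise}
Suppose that a $(\beta,b)$-probe exists, and let $\eps,\Delta>0$. There is a random vector $Z$ with an even log-concave density such that $\theta\mapsto W\theta+Z$ is $\eps$-differentially private on $\R^d$ and
\begin{equation}
\Pr\left[\|Z\|>84\pi(1+s)\frac{\beta b\Delta}{\eps}\right]\le2e^{-s}\qquad(s\ge0).
\end{equation}
In particular, $(\E\|Z\|^2)^{1/2}\le792\,\beta b\Delta/\eps$.
\end{theorem}

\begin{proof}
Let $r=3\pi\beta$ and $\lambda=14b$. Lemma~\ref{lem:cutoff}(a) and Theorem~\ref{thm:up} give a symmetric convex body $A\subseteq rB$ with $\int_{\partial A}|\nu|_W\le\lambda\vol(A)$. The left side is the derivative of $\vol(A+sK)$ at $s=0$. By the Brunn--Minkowski inequality, $\ln\vol(A+sK)$ is concave in $s$. Therefore
\begin{equation}\label{eq:growth}
\vol(A+sK)\le e^{\lambda s}\vol(A)\qquad(s\ge0).
\end{equation}

Let $\xi(x)=\min\{s\ge0:x\in A+sK\}$, an even convex function, and let $Z_0$ have density proportional to $e^{-2\lambda\xi}$. The normalizing constant is at least $\vol(A)$. By Eq.~\eqref{eq:growth},
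\begin{equation}
\Pr[\xi(Z_0)>s]\le\frac1{\vol(A)}\int_s^\infty2\lambda e^{-2\lambda s'}\vol(A+s'K)\,ds'\le2e^{-\lambda s}.
\end{equation}
To convert this into a bound on $\|Z_0\|$, choose $y$ of dual norm one with $y\cdot w_i=\|w_i\|$. The divergence theorem for the field $(y\cdot x)w_i$ gives
\begin{equation}
\|w_i\|\vol(A)=\int_{\partial A}(y\cdot x)(w_i\cdot\nu)\le r\lambda\vol(A).
\end{equation}
Hence $K\subseteq r\lambda B$, and $\|Z_0\|\le r(1+\lambda\xi(Z_0))$.

Set $Z=(2\lambda\Delta/\eps)Z_0$. The tail bound follows, and integrating it gives $\E\|Z\|^2\le9(84\pi\beta b\Delta/\eps)^2$. Finally, $|\xi(x+Wv)-\xi(x)|\le\|v\|_1$ for all $v\in\R^d$. A shift by $Wv$ therefore changes the density of $Z$ by a factor of at most $e^{\eps\|v\|_1/\Delta}$, which proves privacy.
\end{proof}

Lemma~\ref{lem:probe} and Theorem~\ref{thm:noise} together convert a quantum protocol into a purely classical private mechanism. Any lower bound for the latter is thus a lower bound for sensing, as we illustrate in Appendix~\ref{app:profile}.

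\subsection{Making an arbitrary protocol private}

It is not enough to add $Z$ to the output $Q$, because the distribution of the error $Q-W\theta$ can itself reveal $\theta$. We hide that dependence with the noisy Hamiltonian of Ref.~\cite{spencer}. Here the curator knows the Hamiltonian noise and subtracts its effect, so it does not enter the final error.

\begin{protocol}[Centralized protocol]\label{prot:central}
Take a protocol of duration $t$ that is $\alpha$-accurate on $[-R,R]^d$.
\begin{enumerate}
\item Draw $\eta_1,\ldots,\eta_d$ independently from $\mathrm{Lap}(2\Delta/\eps)$.
\item Run the protocol with $\sum_i\eta_iH_i$ added to the control, obtaining $Q$.
\item Draw $Z$ from Theorem~\ref{thm:noise} at privacy level $\eps/2$, using the probe of Lemma~\ref{lem:probe}.
\item Release $\widetilde Q=Q-W\eta+Z$.
\end{enumerate}
\end{protocol}

\begin{theorem}[Arbitrary Hamiltonians]\label{thm:blackbox}
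Protocol~\ref{prot:central} has duration $t$ and is $\eps$-differentially private on $\R^d$. Let $b$ be as in Lemma~\ref{lem:probe}. If $\|\theta\|_\infty\le R-(2\Delta/\eps)\ln(100d)$, then for all $s\ge0$,
\begin{equation}
\Pr\left[\|\widetilde Q-W\theta\|>\alpha\left(1+540(1+s)\frac{b\Delta}{\eps}\right)\right]\le0.11+2e^{-s}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\widetilde Q=(W\theta+Z)+(Q-W(\theta+\eta))$. Given $\eta$ and $Z$, the law of the second term depends only on $\theta+\eta$. Thus $\widetilde Q$ is a randomized function of the independent vectors $W\theta+Z$ and $\theta+\eta$, each of which is $\eps/2$-differentially private.

With probability at least $0.99$, we have $\theta+\eta\in[-R,R]^d$. In that case the second term has norm at most $\alpha$ with probability at least $0.9$. The tail bound of Theorem~\ref{thm:noise} completes the proof.
\end{proof}

\section{Decentralized network}\label{sec:decentral}

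We return to the qubit network. Here the probe can be realized directly as a generalized GHZ state with local pulses and local measurements. This removes the margin on $\theta$ in Theorem~\ref{thm:blackbox}, and it also removes the curator.

We first reduce the probe to a finite-dimensional state. Given a $(\beta,b)$-probe, dilate the function $F_1$ of Lemma~\ref{lem:cutoff} by the factor $68b/t$. The result is a unit vector $F_2$ with spectrum in $(t/2)L$ and $\int\|x\|^2|F_2|^2\le(544\beta b/t)^2$.

Let $\mathcal Q$ be the range of $q$. Choose $T$ so large that every nonzero vector in $T\Z^k$ has norm at least $3\operatorname{diam}\mathcal Q$. On the torus $\mathbb T=\R^k/T\Z^k$, put $\|x\|_{\mathbb T}=\min_{j\in\Z^k}\|x+Tj\|$. For $p_0\in[0,2\pi/T)^k$, consider the trigonometric polynomial
\begin{equation}
f_{p_0}(x)=\sum_{p\in\mathcal P}\widehat{F_2}(p_0+p)e^{ip\cdot x},\qquad \mathcal P=\{p\in(2\pi/T)\Z^k:p_0+p\in(t/2)L\}.
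\end{equation}
By Poisson summation and Parseval's identity, $\int|f_{p_0}(x)|^2dp_0$ is proportional to $\sum_j|F_2(x+Tj)|^2$. We can therefore fix $p_0$ such that $f_{p_0}\ne0$ and a random point $Y\in\mathbb T$ with density proportional to $|f_{p_0}|^2$ satisfies
\begin{equation}\label{eq:sensingerror}
(\E\|Y\|_{\mathbb T}^2)^{1/2}\le544\beta b/t .
\end{equation}
Let $(c_p)_{p\in\mathcal P}$ be the normalized coefficients of $f_{p_0}$. Each node holds its sensor and a register with basis $\{|p\rangle:p\in\mathcal P\}$.

The protocol uses pairwise masks that cancel in the sum~\cite{chaum}. A set $S$ of nodes, chosen independently of $\theta$, is responsible for the noise.

\begin{protocol}[Decentralized protocol]\label{prot:network}
Each pair of nodes shares an independent secret key $\mu_{ij}=-\mu_{ji}$, uniform on $\mathbb T$.
\begin{enumerate}
\item The registers are prepared in the state $\sum_pc_p|p\rangle^{\otimes n}$. Each node prepares its sensor in $|0\rangle$.
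\item Controlled on the value $p$ of its register, node $i$ flips its sensor at time $t/2+w_i\cdot(p_0+p)$. It flips the sensor back at time $t$.
\item Node $i$ measures its register with the operators $|x\rangle\langle x|\,dx/T^k$, where $|x\rangle=\sum_pe^{-ip\cdot x}|p\rangle$, and obtains $x_i\in\mathbb T$.
\item If $i\in S$, node $i$ draws its own copy $Z_i$ of the noise in Theorem~\ref{thm:noise}. Otherwise $Z_i=0$. It broadcasts $x_i+Z_i+\sum_{j\ne i}\mu_{ij}\in\mathbb T$.
\item The estimate $\widetilde Q\in\R^k$ is a representative of the sum of the broadcasts that is nearest to $\mathcal Q$.
\end{enumerate}
\end{protocol}

As in Ref.~\cite{spencer}, accuracy refers to an honest execution, while privacy must hold under attack. The adversary controls a fixed set of nodes and may act arbitrarily. It may also prepare all registers in any state entangled with its own memory.

\begin{theorem}[Performance of the decentralized protocol]\label{thm:network}
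Given a $(\beta,b)$-probe, Protocol~\ref{prot:network} has duration $t$ and the following properties.
\begin{enumerate}
\item \textbf{Correctness.} If all parties are honest, its error is at most $1600\beta b\,(1/t+M\Delta/\eps)$, where $M=(\E|S|^2)^{1/2}$.
\item \textbf{Privacy.} If $S$ contains an honest node with probability at least $1-\delta$, then the adversary's entire quantum view is $(\eps,\delta)$-differentially private with respect to the parameter of each honest node.
\end{enumerate}
\end{theorem}

\begin{proof}
The flip times lie in $[0,t]$ because $|p_0+p|_W\le t/2$. Step 2 returns sensor $i$ to $|0\rangle$ and multiplies $|p\rangle$ by $e^{-i\theta_iw_i\cdot(p_0+p)}$. The factor containing $p_0$ is a global phase.

In an honest execution, the amplitude of $(x_1,\ldots,x_n)$ is therefore proportional to $f_{p_0}(\sum_ix_i-q(\theta))$. The masks cancel, so the broadcasts sum to $q(\theta)+Y+\sum_iZ_i$ in $\mathbb T$. Let $z$ be a shortest representative of $Y+\sum_iZ_i$. Then $\widetilde Q$ is within $\|z\|$ of $\mathcal Q$, and so $\|\widetilde Q-q(\theta)\|\le\|z\|+\operatorname{diam}\mathcal Q$. If $\widetilde Q\ne q(\theta)+z$, these two points differ by a nonzero vector in $T\Z^k$, which gives $3\operatorname{diam}\mathcal Q\le2\|z\|+\operatorname{diam}\mathcal Q$. In either case, $\|\widetilde Q-q(\theta)\|\le2\|z\|$. Correctness now follows from Eq.~\eqref{eq:sensingerror}, Theorem~\ref{thm:noise}, and the triangle inequality.

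For privacy, note that adding $v$ to the outcome $x_i$ is equivalent to applying the phase $e^{-ip\cdot v}$ before the measurement. The visible behavior of an honest node, on any input state, is thus determined by
\begin{equation}
a_i=\theta_iw_i+Z_i+\sum_{j\ne i}\mu_{ij}\in\mathbb T .
\end{equation}
Condition on $S$ and on all keys held by the adversary. The keys between honest nodes make the honest $a_i$ uniformly distributed subject to their sum. Up to a known shift, this sum is $\sum_{i\text{ honest}}(\theta_iw_i+Z_i)$. The adversary's view can be generated from it with no further access to the honest parameters. If $S$ contains an honest node, the sum is $\eps$-differentially private by Theorem~\ref{thm:noise}. The remaining choices of $S$ have probability at most $\delta$.
\end{proof}

A fixed set $S$ with one honest member gives pure privacy, with $M=|S|$. Suppose instead that we know only that $n/c$ nodes are honest. Following Ref.~\cite{shi}, let each node join $S$ independently with probability $\min\{1,c\ln(1/\delta)/n\}$. Then $S$ misses all honest nodes with probability at most $\delta$, and $M\le1+c\ln(1/\delta)$. Neither choice requires the entangled state to be verified.

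\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality holds by definition. For the second, let $e_0>\err(t)$ and take a protocol with error at most $e_0$. By Markov's inequality, it is $\sqrt{10}\,e_0$-accurate.

Let $\theta_0$ be the midpoint of $[\theta_{\min},\theta_{\max}]$. For the $j$th distinct weight vector, choose $N$ sensors that carry it and set their fields to $\theta_0+y_j/N$. Set all other fields to $\theta_0$, and absorb the known offset into $H_c$. We obtain a Hamiltonian of the form~\eqref{eq:ham} with $m$ parameters $y_j\in[-N\Delta/2,N\Delta/2]$. Up to a known constant, $q$ is a linear function of $y$ with the same set of weight vectors. In particular, $K$ and $L$ are unchanged.

Lemma~\ref{lem:probe} gives a probe with $\beta=1.01\sqrt{10}\,e_0$ and
\begin{equation}
b=\max\{t,\,8\lceil\ln(80m)\rceil/(N\Delta)\}=O(\kappa t).
\end{equation}
Let the curator run Protocol~\ref{prot:network} with $|S|=1$. By Theorem~\ref{thm:network}, its output is $\eps$-differentially private and has error $O(\kappa(1+t\Delta/\eps)e_0)$. Let $e_0\to\err(t)$. The same probe gives the last two rows of Table~\ref{tab:summary}.
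\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the compatibility of privacy with the Heisenberg limit, found in Ref.~\cite{spencer} for an average, holds for all linear queries and all error norms. Its source is the finite sensing time. This bounds the spectrum of the final state as a function of the fields, and Theorem~\ref{thm:up} converts that bound into the geometric property needed for pure privacy. In a large network, asking more queries increases the price of privacy by at most a constant factor.

Our results have limitations. The constants are large, and we have not tried to optimize them. We do not claim that the state or the noise can be prepared efficiently for every $W$. We also assume noiseless sensors.

Several questions remain. We do not know whether the factor $\kappa$ is needed when few sensors share a weight vector. In the honest-fraction setting, we obtain only $\delta>0$. Finally, Theorem~\ref{thm:up} can be applied with position and momentum in either order, and it then gives two isoperimetric lower bounds on the sensing error. It would be interesting to know whether the larger of the two determines the Heisenberg limit up to a constant in every norm.

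\appendix

\section{The Heisenberg limit for a cumulative field profile}\label{app:profile}

Place $m$ groups of $N$ sensors along a line, so that $n=mN$. Let $q_j$ be $1/n$ times the sum of the fields in the first $j$ groups, and measure the error in the maximum norm. We use the following recent result~\cite[Theorem 2]{bdl}; see also Ref.~\cite{hl}. For $m^{-1/2}\le\eps<1$, every $\eps$-differentially private mechanism for the prefix sums of $m$ bits has expected maximum error $\Omega(\ln^2m/\eps)$ on some input.

\begin{theorem}[Cumulative profile]
Let $m$ be sufficiently large, $Nt\Delta\ge\ln(2m)$, and $m^{-1/2}\le\eps<1$. Then
\begin{equation}
\err(t)=\Theta\left(\frac{\ln^2m}{nt}\right),\qquad \err(t,\eps)=\Theta\left(\frac{\ln^2m}{n}\left(\frac1t+\frac\Delta\eps\right)\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $W_0$ be the $m\times m$ matrix of distinct weight vectors, so that $nW_0$ is the prefix-sum matrix. The proof of Theorem~\ref{thm:main} gives a probe with $\beta=O(e_0)$ and $b=O(t)$ for every $e_0>\err(t)$. Apply Theorem~\ref{thm:noise} with sensitivity $1$ and privacy level $1/2$. Then $x\mapsto n(W_0x+Z)$ is a private mechanism for prefix sums of bits, with expected error $O(nte_0)$. Hence $\err(t)=\Omega(\ln^2m/(nt))$.

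A private sensing protocol also yields such a mechanism directly, by encoding one bit in one sensor of each group. This gives $\err(t,\eps)=\Omega(\Delta\ln^2m/(n\eps))$. Together with $\err(t,\eps)\ge\err(t)$, it proves the lower bounds.

For the upper bounds, we use the dyadic factorization $nW_0=R_1R_2$~\cite{dnpr,css}. Both factors have entries in $\{0,1\}$, and each row of $R_1$ and each column of $R_2$ has at most $r=\lceil\log_2m\rceil+1$ ones. Take the Gaussian wavefunction with position covariance $\Sigma=(\sigma/n)^2R_1R_1^{\mathsf T}$ and momentum covariance $\Sigma^{-1}/4$. Each position coordinate has variance at most $\sigma^2r/n^2$. Since $R_1^{\mathsf T}(R_1R_1^{\mathsf T})^{-1}R_1$ is a projection, each $w_i\cdot p$ has variance at most $r/(4\sigma^2)$.

Let $\sigma$ be a large constant times $r/t$. By a union bound, $|p|_W\le t$ and $\|x\|_\infty=O(r^2/(nt))$ each hold with probability at least $1-10^{-4}$. Projecting the momentum onto $tL$ and normalizing gives a probe with $\beta=O(r^2/(nt))$ and $b=t$. Theorem~\ref{thm:network}, with $|S|=0$ and with $|S|=1$, gives the two upper bounds.
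\end{proof}

\section{Private noise does not always give a sensing protocol}\label{app:converse}

One may ask whether private noise at level $\eps=t\Delta$ can always be matched by a protocol of duration $t$. We show that it cannot. Take $d=k$, let $W$ be the identity, and use the norm
\begin{equation}
\|x\|=\inf\Big\{s>0:\frac1k\sum_ie^{|x_i|/s}\le2\Big\}.
\end{equation}
Independent $\mathrm{Lap}(1/t)$ noise is private at level $\eps=t\Delta$. Its root-mean-square norm is $O(1/t)$. Indeed, $J=\frac1k\sum_ie^{t|Z_i|/2}$ has mean $2$, and Jensen's inequality gives $\|Z\|\le(2/t)\max\{1,\log_2J\}$.

\begin{theorem}[No converse]
For this task, any protocol of duration $t$ that is $\alpha$-accurate on $[-R,R]^k$, with $R\ge4\lceil\ln(80k)\rceil/t$, has $\alpha=\Omega(\ln\ln k/t)$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:probe} and~\ref{lem:cutoff}(b) give a unit vector $F_1$ with spectrum in $[-34t,34t]^k$ and $\int\|x\||F_1|^2\le8.08\alpha$. Apply Theorem~\ref{thm:up} to $G=\widehat{F_1}$, so that position and momentum change places, and rescale. We obtain a convex body $A\subseteq[-1,1]^k$ with
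\begin{equation}\label{eq:cube}
\int_{\partial A}\|\nu\|=O(\alpha t)\vol(A).
\end{equation}

Let $k$ be large, and define $h>0$ by $e^h=(\ln k)/4$. For $|s|\le1$, put
\begin{equation}
z(s)=\exp(e^{h|s|}),\qquad \varphi(s)=\operatorname{sign}(s)(z(s)-e),\qquad \gamma(s)=z(s)\ln z(s).
\end{equation}
Then $\varphi'=h\gamma$, $|\varphi|\le z\le k^{1/4}$, $\gamma\ge e$, and $|\gamma'|\le2he^h\gamma$. Consider the Lipschitz vector field $v_i(p)=\varphi(p_i)/\Gamma$, where $\Gamma=\sum_j\gamma(p_j)\ge ek$.

If $\|x\|\le1$, Young's inequality $|x_i|z\le e^{|x_i|}+z\ln z$ gives $x\cdot v\le(2k+\Gamma)/\Gamma\le2$. On the other hand, almost everywhere,
\begin{equation}
\operatorname{div}v=h-\frac1{\Gamma^2}\sum_i\varphi(p_i)\gamma'(p_i)\ge h-\frac{2he^hk^{1/4}}{\Gamma}\ge\frac h2 .
\end{equation}
The divergence theorem yields $(h/2)\vol(A)\le2\int_{\partial A}\|\nu\|$. With Eq.~\eqref{eq:cube}, this gives $\alpha t=\Omega(h)=\Omega(\ln\ln k)$.
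\end{proof}

\begin{thebibliography}{99}
\bibitem{eldredge} Z. Eldredge, M. Foss-Feig, J. A. Gross, S. L. Rolston, and A. V. Gorshkov, Optimal and secure measurement protocols for quantum sensor networks, Phys. Rev. A \textbf{97}, 042337 (2018).
\bibitem{bringewatt} J. Bringewatt, I. Boettcher, P. Niroula, P. Bienias, and A. V. Gorshkov, Protocols for estimating multiple functions with quantum sensor networks: Geometry and performance, Phys. Rev. Research \textbf{3}, 033011 (2021).
\bibitem{gorecki22} W. G\'orecki and R. Demkowicz-Dobrza\'nski, Multiparameter quantum metrology in the Heisenberg limit regime: Many repetition scenario vs. full optimization, arXiv:2203.09541.
\bibitem{multi} Optimal multifunction estimation in quantum sensor networks, arXiv:2612.27374.
\bibitem{spencer} D. J. Spencer, K. Shi, E. T. Khabiboulline, G. Alagic, and A. V. Gorshkov, Differentially private quantum sensor networks, arXiv:2607.06521.
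\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, Calibrating noise to sensitivity in private data analysis, TCC (2006).
\bibitem{ht} M. Hardt and K. Talwar, On the geometry of differential privacy, STOC (2010).
\bibitem{bdkt} A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar, Unconditional differentially private mechanisms for linear queries, STOC (2012).
\bibitem{ntz} A. Nikolov, K. Talwar, and L. Zhang, The geometry of differential privacy: The sparse and approximate cases, STOC (2013).
\bibitem{hassani} M. Hassani, S. Scheiner, M. G. A. Paris, and D. Markham, Privacy in networks of quantum sensors, arXiv:2408.01711.
\bibitem{farokhi} F. Farokhi, Precision and privacy in distributed quantum sensing: A quantum Fisher information duality, arXiv:2605.20765.
\bibitem{ar} S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, STOC (2019).
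\bibitem{cek} D. Cordero-Erausquin and B. Klartag, Moment measures, J. Funct. Anal. \textbf{268}, 3834 (2015); numbering as in arXiv:1304.0630.
\bibitem{koosis} P. Koosis, \emph{The Logarithmic Integral I} (Cambridge University Press, 1988), Chap. III.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{gorecki20} W. G\'orecki, R. Demkowicz-Dobrza\'nski, H. M. Wiseman, and D. W. Berry, $\pi$-corrected Heisenberg limit, Phys. Rev. Lett. \textbf{124}, 030501 (2020).
\bibitem{bnrw} H. Buhrman, I. Newman, H. R\"ohrig, and R. de Wolf, Robust polynomials and quantum algorithms, Theory Comput. Syst. \textbf{40}, 379 (2007).
\bibitem{mt} F. McSherry and K. Talwar, Mechanism design via differential privacy, FOCS (2007).
\bibitem{chaum} D. Chaum, The dining cryptographers problem, J. Cryptology \textbf{1}, 65 (1988).
\bibitem{shi} E. Shi, T.-H. H. Chan, E. Rieffel, R. Chow, and D. Song, Privacy-preserving aggregation of time-series data, NDSS (2011).
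\bibitem{bdl} K. Bairaktari, M. E. Dahl, and K. G. Larsen, The binary tree mechanism is optimal for differentially private continual counting, arXiv:2607.00876.
\bibitem{hl} C. Harrison and E. Leeman, Tight lower bounds for differentially private continual counting, arXiv:2609.17650.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, Differential privacy under continual observation, STOC (2010).
\bibitem{css} T.-H. H. Chan, E. Shi, and D. Song, Private and continual release of statistics, ACM Trans. Inf. Syst. Secur. \textbf{14}, 26 (2011).
\end{thebibliography}
\end{document}
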